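\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}

\title{On a Short Proof of the Tight Rates for Without-replacement SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a strongly convex average of $n$ smooth convex functions, Ahn and Sra showed that without-replacement SGD with decreasing step sizes has error $O(1/(nK^2))$ after any number $K$ of epochs, and $O(1/(nK)^2+1/(nK^3))$ if the average is quadratic.
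Their argument imports several progress bounds, divides the run into three phases, and joins the phases with two versions of Chung's lemma.
We derive the first rate from a single inequality that holds at every iteration and telescopes.
The second rate follows from the first by a bias--variance decomposition.
The proofs use only textbook facts, keep the original step sizes, and save a factor of the condition number in the first rate.
\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) minimizes a finite sum
\begin{align}
F(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\R^d,
\end{align}
by following the gradient of one component at a time.
In the without-replacement version, each epoch visits all $n$ components in a fresh random order.
Much of the gradient noise then cancels over an epoch.
The price is that the next component depends on the current iterate, so the usual one-step analysis of SGD breaks down.

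For strongly convex costs, G\"urb\"uzbalaban, Ozdaglar, and Parrilo~\cite{GOP} proved an asymptotic advantage over the $O(1/(nK))$ rate of independent sampling, and HaoChen and Sra~\cite{HS} proved one after finitely many epochs.
Nagaraj, Jain, and Netrapalli~\cite{NJN} reached the rate $1/(nK^2)$, and Rajput, Gupta, and Papailiopoulos~\cite{RGP} reached $1/(nK)^2+1/(nK^3)$ for quadratic $F$.
Both results carry logarithmic factors and need $K$ to be large.
Ahn and Sra~\cite[Theorems 1 and 2]{AS} removed the two restrictions with decreasing step sizes; see also~\cite[Theorems 3 and 4]{AYS}.
Their rates match, in $n$ and $K$, the lower bounds for constant step sizes~\cite{SS,RGP}.

Two later analyses come closest to the one given here.
Below, $L$ is the smoothness constant, $\mu$ is the strong convexity constant of $F$, and $\kappa:=L/\mu$.
\begin{enumerate}
\item Mishchenko, Khaled, and Richt\'arik~\cite{MKR} compare the iterate with the optimum shifted by partial sums of component gradients.
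This gives a very short proof when \emph{every component} is strongly convex.
When only $F$ is, they need step sizes at most $1/(\sqrt2\,nL)$, which excludes at least the first $\kappa$ epochs of the schedule in~\cite{AS}.
\item Liu~\cite{Liu} combines that shift with a coupling that swaps two entries of the permutation.
His Theorem~3 bounds the averaged iterate for convex costs, without any bound on the gradients, for step sizes at most $1/(2L)$ that are constant within epochs.
The theorem of~\cite{AS} concerns the last iterate, and its steps can be close to $2/L$ and vary within the first epoch.
\end{enumerate}
We use the same two tools as Liu, and show how to combine them so that the theorem of Ahn and Sra becomes a one-step calculation.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Ahn and Sra~\cite{AS} & This paper\\
\hline\hline
Progress bounds & two, imported from~\cite{NJN} & one, proved here\\
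Phases of the run & three & one\\
Solution of the recursion & two versions of Chung's lemma & a telescoping sum\\
Coefficient of $1/(nK^2)$ & $O(\kappa^4)$ & $O(\kappa^3)$\\
Extra term from the first epoch & yes & no\\
\hline
\end{tabular}
\caption{The two proofs of the rate for strongly convex costs. As in~\cite{AS}, powers of $\kappa$ are counted with the smoothness constant and the gradient bound fixed, so that $1/\mu=\Theta(\kappa)$.}
\label{table}
\end{table}

\subsection{Summary of the results}

Theorems~\ref{thm:1} and~\ref{thm:2} imply Theorems 1 and 2 of~\cite{AS}, including their dependence on $\kappa$; Table~\ref{table} compares the proofs of the first.
The main point is where strong convexity is applied: \emph{at the shifted iterate of the swapped run}.
That point is independent of the current component and has exactly the law of the point being tracked.
We therefore get the full contraction factor $1-\mu\eta$ at every iteration, for step sizes $\eta$ up to $2/L$, and no error term has to be absorbed (Lemma~\ref{lem:step}).
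We also build the shift from the future gradient noise instead of the past noise, so that the first epoch needs no separate argument.

\subsection{Further related work}

The swap coupling is due to~\cite{NJN} and rests on the stability of gradient steps, as in~\cite{HRS}.
The form with a uniformly random position goes back to Sherman, Koren, and Mansour~\cite{SKM}; see~\cite[Lemmas 2 and 3]{Liu}.
From the second epoch on, our shifted iterates are the ``shadow sequence'' that Liu, Guo, and Han~\cite{LGH} use for last-iterate bounds on convex costs.
Estimating the conditional mean of an epoch separately, as we do for quadratics, is an idea found in~\cite{HS,RGP,Li}.
Jiang et al.~\cite{JLMQ} extend Chung's lemma to more general step sizes.

Emmanouilidis~\cite{Survey} surveys the area.
As reported there, the extended version~\cite{Liu2} of Liu's paper also treats quadratic growth, and Li~\cite[Theorem 5.8]{Li} obtains a decreasing-step result without an epoch threshold under regularity assumptions on the Hessian.

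\subsection{Setting and notation}

Fix $K\ge1$ and a starting point $x_0$.
We number the iterations consecutively, so that epoch $k$ is the block $I_k:=\{n(k-1)+1,\dots,nk\}$.
The lists $(i_t)_{t\in I_k}$ are independent uniform permutations of $\{1,\dots,n\}$, and
\[
x_t=x_{t-1}-\eta_t\nabla f_{i_t}(x_{t-1})\quad(1\le t\le nK),\qquad y_k:=x_{nk}.
\]
The step sizes are those of~\cite{AS}: for a constant $\alpha>2$ and $k_0:=\alpha\kappa$,
\begin{align}\label{schedule}
\eta_t=\frac{2\alpha/\mu}{k_0+t}\quad(t\in I_1),\qquad
\eta_t=\frac{2\alpha/\mu}{k_0+nk}\quad(t\in I_k,\ k\ge2).
\end{align}

\begin{assumption}\label{ass}
Each $f_i$ is convex and $L$-smooth, meaning that $\nabla f_i$ is $L$-Lipschitz.
The cost $F$ is $\mu$-strongly convex, with minimizer $x^*$.
For all $i$, we have $\norm{\nabla f_i(x)}\le G$ at $x=x^*$ and at every point $x_0,\dots,x_{nK}$ of every possible run.
\end{assumption}

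In~\cite{AS} the gradient bound is stated on all of $\R^d$, which, read literally, is incompatible with strong convexity.
Assumption~\ref{ass} asks for less, and it covers the bounded-iterates formulation of~\cite{AYS}.

In the proofs we translate so that $x^*=0$.
We write $\rms{X}:=(\E\norm{X}^2)^{1/2}$, which is a norm on random vectors, and
\[
s_t:=k_0+t,\qquad \gamma_t:=\frac{2\alpha}{\mu s_t},\qquad \delta_t:=\sqrt n\,G\gamma_t,\qquad R:=\frac G\mu.
\]
Since $t\le nk\le 2t$ whenever $t\in I_k$ and $k\ge2$, every step size satisfies
\begin{align}\label{envelope}
\gamma_t/2\le\eta_t\le\gamma_t\le 2/L.
\end{align}

The only result we quote is~\cite[Theorem 2.1.5]{Nes}: a convex $L$-smooth function $f$ satisfies, for all $x,y$,
\[
f(y)\le f(x)+\inp{\nabla f(x)}{y-x}+\tfrac L2\norm{y-x}^2,\qquad
\norm{\nabla f(x)-\nabla f(y)}^2\le L\inp{\nabla f(x)-\nabla f(y)}{x-y}.
\]
On expanding the square, the second inequality shows that $x\mapsto x-\eta\nabla f(x)$ is $1$-Lipschitz for $0\le\eta\le2/L$.

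\section{Preliminaries: the shift and the swap}

We state the two known tools in the form we need.
Each is proved in full in Section~\ref{sec:proofs}.

The first tool, adapted from~\cite{MKR}, removes the gradient noise at the optimum. Define
\[
\phi_i(x):=f_i(x)-f_i(0)-\inp{\nabla f_i(0)}{x},\qquad
w_t:=\sum_{\ell=t+1}^{nK}\eta_\ell\nabla f_{i_\ell}(0),\qquad u_t:=x_t-w_t.
\]
Each $\phi_i$ is convex and $L$-smooth, with $\phi_i(0)=0$ and $\nabla\phi_i(0)=0$.
The definitions and the strong convexity of $F$ give
\begin{align}\label{shifted}
u_t=u_{t-1}-\eta_t\nabla\phi_{i_t}(x_{t-1}),\qquad
\frac1n\sum_{i=1}^n\phi_i(x)=F(x)-F(0)\ge\frac\mu2\norm{x}^2.
\end{align}

\begin{proposition}[Shift]\label{prop:shift}
For $1\le k\le K$ we have $u_{nk}=y_k$.
For $1\le t\le nK$ we have $\E w_{t-1}=0$ and $\rms{w_{t-1}}\le\delta_t$.
\end{proposition}

The second tool, adapted from~\cite{NJN,SKM}, restores independence.
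Fix $t\in I_k$, draw $J$ uniformly from $I_k$ independently of the run, and exchange the entries $i_t$ and $i_J$ of the sequence $\mathbf i=(i_1,\dots,i_{nK})$.
Call the result $\mathbf i'$, and mark with a prime any quantity computed from $\mathbf i'$ in place of $\mathbf i$.

\begin{proposition}[Swap]\label{prop:swap}
The sequence $\mathbf i'$ has the law of $\mathbf i$, and $i_t$ is uniform and independent of $\mathbf i'$.
Both statements also hold conditionally on the first $k-1$ epochs. Moreover,
\[
\norm{x'_{t-1}-x_{t-1}}\le2G\eta_J\qquad\text{and}\qquad\rms{x'_{t-1}-x_{t-1}}\le3\delta_t.
\]
\end{proposition}

\section{Why the previous proof needs three phases}

The per-iteration bound used in~\cite{AS} has an error of order $\eta^2$, which by itself yields only the rate of ordinary SGD.
The per-epoch bound has the right error, of order $n^2\eta^3$, but is usable only after about $\kappa^2$ epochs.
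The first epoch, the early epochs, and the late epochs are therefore handled separately.
In addition, the contraction is $1-\mu\eta/2$ per step.
This leaves no slack for the exponent $\alpha$, so the gap between $k_0+t$ and $k_0+nk$ must be tracked through a two-parameter Chung lemma.

A per-iteration bound with error $n\eta^3$ and contraction $1-\mu\eta$ removes both difficulties.
Its error has the right order throughout the run, and the doubled contraction pays for the factor $2$ in~\eqref{envelope}.

\section{One progress bound for every iteration}

We need an elementary relative of the three-point identity used in~\cite{MKR}.
It lets us take the gradient at one point, pair it with a second, and evaluate the function at a third.

\begin{lemma}\label{lem:convex}
Let $\phi$ be convex and $L$-smooth, with $\phi(0)=0$ and $\nabla\phi(0)=0$. For all $x,v,z\in\R^d$,
\[
\phi(z)\le\inp{\nabla\phi(x)}{v}+\tfrac L2\norm{z-x}^2+\tfrac L2\norm{z-v}^2.
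\]
\end{lemma}
\begin{proof}
Smoothness at $x$ and then convexity give
\[
\phi(z)-\tfrac L2\norm{z-x}^2-\inp{\nabla\phi(x)}{v}
\le\phi(x)+\inp{\nabla\phi(x)}{z-v-x}\le\phi(z-v).
\]
Smoothness at $0$ bounds the right side by $\frac L2\norm{z-v}^2$.
\end{proof}

\begin{lemma}[Per-iteration bound]\label{lem:step}
Let $\xi_t:=\E\norm{u_t}^2$. For $1\le t\le nK$,
\[
\xi_t\le(1-\mu\eta_t)\,\xi_{t-1}+52\,L\eta_t\delta_t^2.
\]
\end{lemma}
\begin{proof}
Put $x:=x_{t-1}$, $v:=(u_{t-1}+u_t)/2$, and $z:=u'_{t-1}$.
By~\eqref{shifted} and Lemma~\ref{lem:convex},
\begin{align}\label{pathwise}
\norm{u_t}^2-\norm{u_{t-1}}^2=-2\eta_t\inp{\nabla\phi_{i_t}(x)}{v}
\le-2\eta_t\phi_{i_t}(z)+L\eta_t\bigl(\norm{z-x}^2+\norm{z-v}^2\bigr).
\end{align}
The point $z$ is a function of $\mathbf i'$.
By Proposition~\ref{prop:swap}, it is independent of the uniform index $i_t$ and has the law of $u_{t-1}$.
Hence~\eqref{shifted} gives
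\[
2\,\E\phi_{i_t}(z)\ge\mu\,\E\norm z^2=\mu\,\xi_{t-1}.
\]
To bound the two distances, write
\[
z-x=(x'_{t-1}-x_{t-1})-w'_{t-1},\qquad x-v=w_{t-1}+\tfrac12\eta_t\nabla\phi_{i_t}(x).
\]
Here $w'_{t-1}$ has the law of $w_{t-1}$, and $\frac12\eta_t\norm{\nabla\phi_{i_t}(x)}\le\eta_tG\le\delta_t$.
Propositions~\ref{prop:shift} and~\ref{prop:swap} thus give $\rms{z-x}\le4\delta_t$ and $\rms{x-v}\le2\delta_t$, so $\rms{z-v}\le6\delta_t$.
Take expectations in~\eqref{pathwise} and use $4^2+6^2=52$.
\end{proof}

\section{Telescoping and the convergence rates}

\subsection{The rate for strongly convex costs}

By~\eqref{envelope} and Bernoulli's inequality,
\begin{align}\label{bernoulli}
1-\mu\eta_t\le1-\frac\alpha{s_t}\le\Bigl(\frac{s_{t-1}}{s_t}\Bigr)^{\alpha}.
\end{align}
Multiplying Lemma~\ref{lem:step} by $s_t^\alpha$ and using $\eta_t\le\gamma_t$ in the error term, we get
\[
s_t^\alpha\xi_t\le s_{t-1}^\alpha\xi_{t-1}+416\,\alpha^3\kappa R^2n\,s_t^{\alpha-3}.
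\]
This telescopes.
By Proposition~\ref{prop:shift}, the initial value is $\xi_0=\norm{x_0}^2+\E\norm{w_0}^2\le\norm{x_0}^2+4\alpha^2R^2n/k_0^2$.
Also $\sum_{\ell=1}^ts_\ell^{\alpha-3}\le s_t^{\alpha-2}/\min\{1,\alpha-2\}$: bound each term by the last if $\alpha\ge3$, and compare with $\int_0^{s_t}s^{\alpha-3}\,ds$ otherwise.
Since $4\alpha^2k_0^{\alpha-2}\le2\alpha^3\kappa s_t^{\alpha-2}$, we obtain, for $0\le t\le nK$,
\begin{align}\label{alltimes}
\xi_t\le\Bigl(\frac{k_0}{s_t}\Bigr)^{\alpha}\norm{x_0}^2+C_\alpha\frac{\kappa R^2n}{s_t^2},
\qquad C_\alpha:=\frac{418\,\alpha^3}{\min\{1,\alpha-2\}}.
\end{align}
At $t=nK$ we have $u_t=y_K$, which proves the main theorem.

\begin{theorem}[Strongly convex costs]\label{thm:1}
Let Assumption~\ref{ass} hold, and use the step sizes~\eqref{schedule} with $\alpha>2$. For every $K\ge1$,
\[
\E\norm{y_K-x^*}^2\le C_\alpha\frac{\kappa G^2}{\mu^2}\cdot\frac{n}{(k_0+nK)^2}
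+\frac{(\alpha\kappa)^\alpha\norm{x_0-x^*}^2}{(k_0+nK)^\alpha}.
\]
\end{theorem}

The bound in~\cite[Theorem 1]{AS} consists of these two terms, with coefficients $O(\kappa^4)$ and $O(\kappa^\alpha)$, and a third term $O(\kappa^3)\,(k_0+n+1)^{\alpha-1}/(k_0+nK)^\alpha$.
In the same convention our coefficients are $O(\kappa^3)$ and $O(\kappa^\alpha)$, and the third term is absent.

\subsection{The rate for quadratic costs}

When $F$ is quadratic, $\nabla F$ commutes with expectation.
The swap then shows that the conditional mean of the iterate follows gradient descent up to $O(\eta^2)$ per step, while~\eqref{alltimes} already controls the variance that an epoch adds.
Appendix~\ref{app} carries out this calculation, which gives the following result.
The components need not be quadratic.

\begin{theorem}[Quadratic costs]\label{thm:2}
In the setting of Theorem~\ref{thm:1}, let $F$ be quadratic and $\alpha\ge4$.
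There is a constant $C'_\alpha$, depending only on $\alpha$, such that for every $K\ge1$,
\[
\E\norm{y_K-x^*}^2\le C'_\alpha\frac{G^2}{\mu^2}\left(\frac{\kappa^4n^2}{(k_0+nK)^3}+\frac{\kappa^2}{(k_0+nK)^2}\right)
+\frac{(\alpha\kappa)^\alpha\norm{x_0-x^*}^2}{(k_0+nK)^\alpha}.
\]
\end{theorem}

The three coefficients are $O(\kappa^6)$, $O(\kappa^4)$, and $O(\kappa^\alpha)$, as in~\cite[Theorem 2]{AS}.
The extra first-epoch term of that theorem is again absent.

\section{Proofs of the two tools (Propositions~\ref{prop:shift} and~\ref{prop:swap})}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:shift}}

The vectors $g_i:=\nabla f_i(0)$ sum to zero.
Every epoch after the first has a constant step size, so its terms $\eta_\ell g_{i_\ell}$ also sum to zero.
Hence $w_{nk}=0$ for $k\ge1$, and $w_{t-1}=\sum_{\ell=t}^{nk}\eta_\ell g_{i_\ell}$ for $t\in I_k$.
This sum has at most $n$ terms, each with mean zero and norm at most $G\gamma_t$.
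Two distinct terms have nonpositive expected inner product, because their indices form a uniform pair of distinct elements and $\sum_{i\ne j}\inp{g_i}{g_j}=-\sum_i\norm{g_i}^2\le0$.
Therefore $\E\norm{w_{t-1}}^2\le nG^2\gamma_t^2=\delta_t^2$.\qed

\subsection{Proof of Proposition~\ref{prop:swap}}

For each value of $J$, the exchange preserves the law of $\mathbf i$.
So $\mathbf i'$ has that law and is independent of $J$.
Given $\mathbf i'$, the index $i_t=i'_J$ is a uniformly chosen entry of a permutation, and is therefore uniform.
The same reasoning applies with the first $k-1$ epochs fixed, since the exchange does not touch them.

If $J\ge t$, then $x'_{t-1}=x_{t-1}$.
If $J<t$, the two runs agree before step $J$, and that step separates them by at most $2G\eta_J$.
Steps $J+1,\dots,t-1$ apply the same $1$-Lipschitz maps to both runs, which proves the first bound.
Finally, if $J$ is the $j$-th element of $I_k$, then $s_t/s_J\le n/j$, so $\eta_J\le\gamma_J\le(n/j)\gamma_t$. Thus
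\[
\E(2G\eta_J)^2\le\frac{4G^2\gamma_t^2}{n}\sum_{j=1}^n\frac{n^2}{j^2}\le8\delta_t^2,
\]
which gives the second bound.\qed

\section{Conclusion}

Without-replacement SGD admits a one-step analysis even when only the average of the components is strongly convex.
Applying strong convexity at the shifted iterate of the swapped run gives one recursion for the whole run, and its sum is the theorem of Ahn and Sra with a better dependence on $\kappa$.
Like their theorem, ours assumes bounded gradients along the run; we have not tried to remove that assumption.

\appendix
\section{The calculation for quadratic costs (Proof of Theorem~\ref{thm:2})}\label{app}

Here $\nabla F(x)=Hx$ with $\mu I\preceq H\preceq LI$.
Write $\tau_k:=k_0+nk$, and let $O(\cdot)$ hide only constants that depend on $\alpha$.
Fix an epoch $k$ with $\alpha<k\le K$.
Its step size is
\[
\eta=\frac{2\alpha}{\mu\tau_k}=\frac{2}{L+\mu nk/\alpha}\le\frac2{L+\mu},
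\]
so $\mu\eta\le1$ and $\norm{I-\eta H}\le1-\mu\eta$.
Let $\bar x_t$ be the expectation of $x_t$ given the first $k-1$ epochs. Then
\begin{align}\label{biasvar}
\xi_{nk}=\E\norm{y_k}^2=\E\norm{\bar x_{nk}}^2+\E\norm{y_k-\bar x_{nk}}^2.
\end{align}

\paragraph{Bias.}
Let $t\in I_k$.
By Proposition~\ref{prop:swap}, the vector $\nabla f_{i_t}(x'_{t-1})$ has conditional mean $H\bar x_{t-1}$ and lies within $2LG\eta$ of $\nabla f_{i_t}(x_{t-1})$. Hence
\[
\norm{\bar x_t}\le\norm{(I-\eta H)\bar x_{t-1}}+2LG\eta^2\le(1-\mu\eta)\norm{\bar x_{t-1}}+\mu\eta\cdot2\kappa G\eta.
\]
By convexity of the square, $\norm{\bar x_t}^2\le(1-\mu\eta)\norm{\bar x_{t-1}}^2+4\mu\kappa^2G^2\eta^3$.
Iterating from $\bar x_{n(k-1)}=y_{k-1}$ and using~\eqref{bernoulli} gives
\begin{align}\label{bias}
\norm{\bar x_{nk}}^2\le\Bigl(\frac{\tau_{k-1}}{\tau_k}\Bigr)^{\alpha}\norm{y_{k-1}}^2+\frac{32\alpha^3\kappa^2R^2n}{\tau_k^3}.
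\end{align}

\paragraph{Variance.}
Strong convexity gives $\norm{x_0}\le\norm{\nabla F(x_0)}/\mu\le R$, so the first term in~\eqref{alltimes} is at most $\alpha^2\kappa^2R^2/s_t^2$.
For $t\in I_k$ we have $s_{t-1}\ge\tau_k/2$.
Thus~\eqref{alltimes} and Proposition~\ref{prop:shift} yield
\[
\E\norm{x_{t-1}}^2\le2\xi_{t-1}+2\delta_t^2=O\bigl(\kappa^2R^2n/\tau_k^2\bigr).
\]
Summing~\eqref{shifted} over the epoch gives $y_k-y_{k-1}=-\eta\sum_{t\in I_k}\nabla\phi_{i_t}(x_{t-1})$, and $\norm{\nabla\phi_i(x)}\le L\norm x$.
The conditional mean predicts $y_k$ at least as well in mean square as $y_{k-1}$ does.
Since $\eta L=2\alpha\kappa/\tau_k$, it follows that
\begin{align}\label{var}
\E\norm{y_k-\bar x_{nk}}^2\le\E\norm{y_k-y_{k-1}}^2\le n\eta^2L^2\sum_{t\in I_k}\E\norm{x_{t-1}}^2
=O\Bigl(\frac{\kappa^4R^2n^3}{\tau_k^4}\Bigr).
\end{align}

\paragraph{Summation.}
Put $B:=R^2\bigl(\kappa^2\tau_K^{\alpha-2}+\kappa^4n^2\tau_K^{\alpha-3}\bigr)$.
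Insert~\eqref{bias} and~\eqref{var} into~\eqref{biasvar}.
As $\alpha\ge4$ and $\tau_k\le\tau_K$,
\[
\tau_k^\alpha\xi_{nk}\le\tau_{k-1}^\alpha\xi_{n(k-1)}+O(nB/\tau_K).
\]
Let $m:=\min\{K,\lfloor\alpha\rfloor\}$ and sum over $m<k\le K$.
There are at most $K\le\tau_K/n$ terms (possibly none), so
\[
\tau_K^\alpha\xi_{nK}\le\tau_m^\alpha\xi_{nm}+O(B)\le k_0^\alpha\norm{x_0}^2+C_\alpha\kappa R^2n\,\tau_m^{\alpha-2}+O(B),
\]
where the last step is~\eqref{alltimes}.
Finally, $\tau_m\le\alpha(\kappa+n)$ and $n\le\tau_K$ imply
\[
\kappa R^2n\,\tau_m^{\alpha-2}\le\alpha R^2\bigl(\kappa^2n+\kappa n^2\bigr)\tau_K^{\alpha-3}\le\alpha B.
\]
Dividing by $\tau_K^\alpha$ proves Theorem~\ref{thm:2}.\qed

\end{document}
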